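# Inversion-Free Linkages, Cluster Size Corrections, and Hartigan Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge2$, single linkage fails to recover the high-density clusters of a distribution, and its known consistent replacements start from a density estimate. We show that the plain agglomerative procedure is enough. Multiply the single linkage distance by $1+\log s$, where $s$ is the size of the smaller cluster. The resulting linkage has no tuning parameter, produces no dendrogram inversions, and is Hartigan consistent for every uniformly continuous density in every dimension $d\ge2$. We characterise all monotone size corrections that are consistent in a given dimension. We also construct a consistent, inversion-free Lance–Williams linkage whose coefficients depend on the sample size. In contrast, every sequence-generated OWA linkage meeting the no-inversion criterion of Gagolewski, Cena, James, and Beliakov is inconsistent at some bounded density.

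## 1. Introduction

Agglomerative clustering builds a hierarchy by repeatedly joining the two clusters that a *linkage function* regards as closest. A good linkage should be cheap to update, give dendrograms without inversions, and find the clusters of the distribution that generated the data.

Gagolewski, Cena, James, and Beliakov [1] studied the first two requirements for the Lance–Williams linkages [2, 3] and for those based on ordered weighted averages (OWA) [4]. Their evidence on the third is experimental: linkages that use the closest point pairs perform well once they are corrected for unequal cluster sizes [5, 6]. We ask whether a linkage can provably meet all three requirements.

The classical form of the third is due to Hartigan [7]: different components of a level set of the density should end up in disjoint branches of the dendrogram. He showed that single linkage has this property on the line and loses it for $d\ge2$, where a fractional version remains true [8]. Chaudhuri, Dasgupta, Kpotufe, and von Luxburg [9] obtained consistent hierarchies by first computing $k$-nearest-neighbour radii, with $k$ growing with the sample size; see also [10, 11]. To our knowledge, no linkage acting on the original distances was known to be consistent for $d\ge2$.

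We prove that
$$D(U,V)=\bigl(1+\log\min\{|U|,|V|\}\bigr)\min_{u\in U,\,v\in V}\|u-v\|$$
is such a linkage, and we determine exactly which factors can replace the logarithm. Single linkage fails because large clusters touch at distances of order $n^{-1/d}$, while the last stray points are collected only at order $(\log n/n)^{1/d}$. A correction must postpone the merges of large clusters for long enough, without changing their order.

Using cluster sizes on a minimum spanning tree is an old idea. It underlies the runt test [12], runt pruning [13], graph-based image segmentation [14], and Genie [6]. Our correction is in the spirit of Genie but is a different rule. The link between clustering and percolation comes from [7, 8].

Sections 2 and 3 give the definitions. Section 4 contains the negative result for OWA linkages. Section 5 characterises the consistent size corrections, Section 6 constructs a consistent Lance–Williams linkage, and Section 7 concludes.

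## 2. Hierarchical Clustering and High-Density Clusters

Let $d\ge2$ and let $X\subset\mathbb R^d$ consist of $n$ points with distinct pairwise distances. Samples from a density have this property almost surely.

The agglomerative procedure starts with singletons. Each step merges two clusters minimising the linkage $D(U,V)$, with ties broken arbitrarily. This minimum is the *height* of the merge. The linkage is *inversion-free* if the heights never decrease, which is guaranteed by
$$D(Z,U\cup V)\ge\min\{D(Z,U),D(Z,V)\}.\tag{1}$$
In that case $\mathcal C(h)$ denotes the partition after all merges of height at most $h$. Any two of its clusters have linkage greater than $h$.

For $A\subseteq\mathbb R^d$, let $[A]$ be the smallest cluster of the hierarchy containing $A\cap X$, with $[A]=\emptyset$ if $A\cap X=\emptyset$. We write *whp* for "with probability tending to 1 as $n\to\infty$".

**Definition 1** ([7]). Let $X$ be an i.i.d. sample from a density $f$. A linkage is *consistent at $f$* if, for every $\lambda>0$ and all distinct connected components $A,A'$ of $\{f\ge\lambda\}$, whp $[A]\cap[A']=\emptyset$. It is *consistent in $\mathbb R^d$* if it is consistent at every uniformly continuous density on $\mathbb R^d$.

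A set of points is *$r$-connected* if any two of them are joined within the set by a path with steps of length at most $r$. The maximal $r$-connected subsets of $X$ are its *$r$-components*. Put
$$D_{\rm MIN}(U,V)=\min_{u\in U,\,v\in V}\|u-v\|,\qquad \operatorname{gap}(U)=D_{\rm MIN}(U,X\setminus U).$$

Let $T$ be the Euclidean minimum spanning tree of $X$. We use three standard facts:

- the pair attaining $\operatorname{gap}(U)$ is an edge of $T$;
- two points share an $r$-component if and only if their path in $T$ has no edge longer than $r$;
- if $xy$ is an edge of $T$, then no point of $X$ is at distance less than $\|x-y\|$ from both $x$ and $y$.

## 3. Linkage Classes

### 3.1. Lance–Williams linkages

These start from the pairwise distances and use the update
$$D(Z,U\cup V)=\alpha_uD(Z,U)+\alpha_vD(Z,V)+\beta D(U,V)+\gamma\,|D(Z,U)-D(Z,V)|,\tag{2}$$
whose coefficients may depend on $n_u=|U|$, $n_v=|V|$, and $n_z=|Z|$. Milligan's conditions [3] for the absence of inversions are $\alpha_u,\alpha_v\ge0$, $\alpha_u+\alpha_v+\beta\ge1$, and $\gamma\ge-\min\{\alpha_u,\alpha_v\}$.

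### 3.2. OWA-based linkages

Let $c_1=1$, $c_2,c_3,\ldots\ge0$, and $S_m=c_1+\dots+c_m$. For a vector with sorted entries $u_{(1)}\ge\dots\ge u_{(m)}$, the two families studied in [1] are
$$\mathrm{OWA}_{\boldsymbol c}(\boldsymbol u)=\frac1{S_m}\sum_{i=1}^mc_iu_{(i)},\qquad \mathrm{OWA}'_{\boldsymbol c}(\boldsymbol u)=\frac1{S_m}\sum_{i=1}^mc_iu_{(m-i+1)}.$$
Such an operator $F$ yields a linkage when applied to the $|U||V|$ distances between $U$ and $V$. The no-inversion criterion of [1] is
$$F(\boldsymbol u,\boldsymbol v)\ge\min\{F(\boldsymbol u),F(\boldsymbol v)\}\quad\text{for all nonnegative vectors }\boldsymbol u,\boldsymbol v.\tag{3}$$

### 3.3. Size-corrected single linkage

**Definition 2.** A *size correction* is a nondecreasing function $\varphi:\mathbb N\to[1,\infty)$ with $\varphi(1)=1$. We set $\varphi(t)=\varphi(\lceil t\rceil)$ for real $t>0$, and
$$D_\varphi(U,V)=\varphi(\min\{|U|,|V|\})\,D_{\rm MIN}(U,V).$$

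This linkage has a constant-time update that needs no more information than (2). With $\varphi_{a,b}=\varphi(\min\{a,b\})$,
$$D_\varphi(Z,U\cup V)=\varphi_{n_z,n_u+n_v}\min\left\{\frac{D_\varphi(Z,U)}{\varphi_{n_z,n_u}},\frac{D_\varphi(Z,V)}{\varphi_{n_z,n_v}}\right\}.$$
In particular, (1) holds, so $D_\varphi$ is inversion-free.

**Lemma 3.** The hierarchy of $D_\varphi$ has the following properties.

(a) If $U,V$ are merged and $|U|\le|V|$, then $D_{\rm MIN}(U,V)=\operatorname{gap}(U)$. Hence every cluster spans a subtree of $T$.

(b) Every $U\in\mathcal C(h)$ other than $X$ satisfies $\varphi(|U|)\operatorname{gap}(U)>h$. Hence each $r$-component lies in one cluster of $\mathcal C(r\varphi(n))$.

(c) If $G,G'$ are distinct $r$-components with at least $s$ points each and $h\le r\varphi(s)$, then no cluster of $\mathcal C(h)$ meets both.

*Proof.* A cluster $W$ attaining $\operatorname{gap}(U)$ satisfies $D_\varphi(U,W)\le\varphi(|U|)\operatorname{gap}(U)$. This gives (a) and (b).

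For (c), call an $r$-component *essential* for $U$ if it meets $U$ and either is not contained in $U$ or has at least $s$ points. We show that each cluster formed at height at most $r\varphi(s)$ has at most one essential component. This is clear for singletons.

Suppose that $U,V$ are merged, with $|U|\le|V|$. A component essential for $U\cup V$ is essential for $U$ or for $V$. If $D_{\rm MIN}(U,V)\le r$, the component containing the closest pair is essential for both, so it is the only candidate. Otherwise, (a) shows that $U$ is a union of $r$-components. Moreover, $r\varphi(|U|)<r\varphi(s)$ gives $|U|<s$. Thus $U$ has no essential component, and the induction is complete. ∎

**Remark 4.** Equivalently, each step picks the cluster minimising $\varphi(|U|)\operatorname{gap}(U)$ and contracts its shortest outgoing edge. Given $T$, meldable heaps produce the whole dendrogram in $O(n\log n)$ time.

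## 4. OWA Linkages and Consistency

**Theorem 5.** Let $F$ be $\mathrm{OWA}_{\boldsymbol c}$ or $\mathrm{OWA}'_{\boldsymbol c}$. Suppose that $F$ satisfies (3) and is not the minimum. For small $\eta>0$, let $f$ be uniform on $A\cup A'$, where $A=\{1\le\|x\|\le1+\eta\}$ and $A'=\{\|x\|\le\eta\}$. Then, under the linkage based on $F$, whp $[A]\cap[A']\ne\emptyset$.

*Proof.* Write $\bar u$ for the arithmetic mean. We first show that
$$F(\boldsymbol u)\ge\bar u-o(1)\quad\text{as }m\to\infty,\text{ uniformly on }[0,4]^m.\tag{4}$$
For $\mathrm{OWA}_{\boldsymbol c}$, (3) implies $c_2\ge c_3\ge\cdots$ [1, Section 5]. Thus $F(\boldsymbol u)$ is at least the mean of the $m-1$ smallest entries, which gives (4).

For $\mathrm{OWA}'_{\boldsymbol c}$, let $\boldsymbol u$ have $j$ zeros and $m-j$ ones, where $1\le j<m$. Let $\boldsymbol v$ be the single entry $F(\boldsymbol u)=1-S_j/S_m$. Then (3) reduces to $c_{j+1}\le c_{m+1}$. Hence $c_2\le c_3\le\cdots$, and $S_m\to\infty$ because $F$ is not the minimum. Now $F(\boldsymbol u)\ge(1-1/S_m)\bar u$ gives (4).

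Let $\mu$ be the mean distance between a fixed point and a uniformly random point of the unit sphere. We have $\mu>1$, since unit vectors satisfy $\|x-y\|+\|x+y\|>2$ unless $y=\pm x$. Choose $\eta$ with $1+2\eta<\mu$.

Let $M(U,V)$ be the mean distance over $U\times V$. Radial projection of $A$ onto the unit sphere does not increase distances. By the uniform law of large numbers, whp $M(\{x\},A\cap X)\ge\mu-o(1)$ for all $x\in A$.

Suppose $[A]\cap[A']=\emptyset$. Then $A\cap X$ is itself a cluster, formed from some $U$ and $V$. By the energy inequality $2M(U,V)\ge M(U,U)+M(V,V)$ [15], we may assume that $M(U,U)\le M(U,V)$. Therefore
$$M(U,V)\ge M(U,U\cup V)\ge\mu-o(1).$$
Since $|U||V|\ge|A\cap X|-1$, by (4) this merge whp has height greater than $1+2\eta$. But any cluster contained in $A'$ has linkage at most $1+2\eta$ with $U$, a contradiction. ∎

**Remark 6.** The minimum is inconsistent too, by [7] or Theorem 7 below. So no member of either family satisfying (3) is consistent at all bounded densities.

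## 5. Consistent Size Corrections

Let $\omega$ be the volume of the unit ball in $\mathbb R^d$. Let $\lambda_c\in(0,\infty)$ be the critical intensity above which a homogeneous Poisson process has an infinite 1-component. Here is our main result.

**Theorem 7.** Let $d\ge2$. The linkage $D_\varphi$ is consistent in $\mathbb R^d$ if and only if
$$\lim_{t\to\infty}\frac{\varphi(2t)}{\varphi(t)}=1\tag{S}$$
and
$$\liminf_{n\to\infty}\frac{\varphi(n)^d}{\varphi(\log n)^d\,\log n}\ge\frac1{\omega\lambda_c}.\tag{G}$$

**Example 8.** The correction $(1+\log s)^p$ is consistent in $\mathbb R^d$ exactly when $p>1/d$. Thus $1+\log s$ works in all dimensions $d\ge2$. Bounded corrections, including single linkage, violate (G). Every power $s^p$ with $p>0$ violates (S).

The proof rests on four lemmas about random geometric graphs.

### 5.1. Conventions and percolation estimates

From now on $f$ is uniformly continuous. It is then bounded, and $\{f\ge\lambda\}$ is compact for $\lambda>0$. Two distinct components of $\{f\ge\lambda\}$ lie in distinct components of $\{f\ge\lambda'\}$ for some $\lambda'\in(0,\lambda)$, because a decreasing intersection of compact connected sets is connected. We call such a $\lambda'$ a *separating level*.

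We multiply all coordinates by $n^{1/d}$. This rescales the heights and leaves the hierarchy unchanged. We keep the letter $X$ for the rescaled sample and put
$$f_n(x)=f(n^{-1/d}x),\qquad \tilde K=n^{1/d}K,\qquad \rho(\lambda)=(\lambda_c/\lambda)^{1/d},\qquad L=(\log n)^3.$$
A point is *near* a set if it is within distance $n^{1/(2d)}$ of it. Over such distances $f_n$ varies by $o(1)$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

The sample is a Poisson process of intensity $f_n$ conditioned on having $n$ points, an event of probability at least $1/(e\sqrt n)$. So a property that fails for the Poisson process with probability $O(1/n)$ holds whp for $X$.

For each fixed $\lambda>0$, Chernoff's bound and a union bound over grid cubes show that whp all balls centred in $\{f_n\ge\lambda\}$ satisfy the following.

- **(E1)** A ball of radius $t\in[(\log n)^{1/d},n^{1/d}]$ contains at most $Ct^d$ sample points.
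- **(E2)** A ball of radius $(\log n)/4$ contains a sample point.

We use three published facts about a homogeneous Poisson process of intensity $\lambda$.

- **(P1)** If $r<\rho(\lambda)$, the $r$-component of a point added at the origin has at least $m$ points with probability at most $Ce^{-cm}$ [16, Section 10.1].
- **(P2)** If $r>\rho(\lambda)$ and $0<a\le1/2$, the restriction to a cube of side $s$ has exactly one $r$-component of diameter at least $as$, with probability tending to 1 as $s\to\infty$ ([17]; [16, Proposition 10.13]).
- **(P3)** If $r>\rho(\lambda)$, this restriction has an $r$-component with at least $\theta\lambda s^d$ points, with probability tending to 1. Here $\theta>0$ depends only on $d$ and $\lambda r^d$ [16, Theorem 10.9].

**Lemma 9.** (a) If $r>\rho(\lambda)$ and $f\ge\lambda$ on a cube $Q$, then whp $\tilde Q$ contains an $r$-connected set of at least $\theta\lambda\operatorname{vol}(Q)n$ sample points, where $\theta>0$ depends only on $d$ and $\lambda r^d$.

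(b) If $r<\rho(\lambda)$, then whp every $r$-connected set of at least $(\log n)^2$ sample points lies, together with all points of $\mathbb R^d$ near it, in one component of $\{f_n\ge\lambda\}$.

*Proof.* (a) Retain each sample point $x\in\tilde Q$ with probability $\lambda/f_n(x)$. This leaves a binomial number of uniform points, with mean $\lambda\operatorname{vol}(Q)n$. They can be coupled to contain whp a Poisson process on $\tilde Q$ of the smaller, still supercritical, intensity $(\lambda+\lambda_cr^{-d})/2$. Apply (P3).

(b) Choose $\mu>\lambda$ with $r<\rho(\mu)$. On $\{f_n\le\mu\}$ the Poisson process is dominated by one of intensity $\mu$. By (P1) and the Mecke formula, it has an $r$-connected subset of at least $(\log n)^2$ points there with probability at most $Cne^{-c(\log n)^2}$.

Outside this event, every point of a set as in the statement is within $r\lceil(\log n)^2\rceil$ of a point with $f_n>\mu$. The points near the set therefore form a connected region on which $f_n\ge\mu-o(1)\ge\lambda$. ∎

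The next lemma is a quantitative form of the descending chain argument of [18].

**Lemma 10.** Let $\tau=\tau_n\ge\log n$. Whp, $m\le\tau^{3d}$ for every sequence $(x_1,y_1),\dots,(x_m,y_m)$ of pairs of distinct sample points such that:

- $\tau\ge\|x_1-y_1\|>\dots>\|x_m-y_m\|$;
- $\|y_i-x_{i+1}\|\le\tau$ for all $i<m$;
- non-consecutive pairs are disjoint.

*Proof.* Otherwise, the odd-numbered pairs include $M=\lceil\tau^{3d}/2\rceil$ disjoint pairs of decreasing lengths whose successive first points are within $4\tau$ of each other. Put $v=\|f\|_\infty\omega(4\tau)^d$. The ordering of the lengths contributes a factor $1/M!$, so for large $n$ the expected number of such configurations is at most
$$n\,v^{2M}/M!\le n(ev^2/M)^M\le ne^{-M}\to0.\qquad∎$$

We need the uniqueness in (P2) for a varying intensity and for all radii at once. Compare the infinite-volume results in [19].

**Lemma 11.** Let $K$ be compact, $f\ge\lambda>0$ on $K$, and $r_0>\rho(\lambda)$. Whp, for every $x\in\tilde K$:

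(a) some $r_0$-connected set of diameter at least $L$ meets the ball $B(x,L)$;

(b) for every $r\ge r_0$, all $r$-connected sets of diameter at least $L$ that meet $B(x,3L)$ lie in one $r$-component.

*Proof.* For $r>\log n$, (b) follows from (E2). For the remaining claims we work with the Poisson process.

*Good blocks.* Tile space by cubes of side $s\ge r$, called blocks. Two blocks are adjacent if their closures meet. For a block $Q$, let $Q^+$ be the concentric cube of side $5s$. Call $Q$ *$r$-good* if:

- $Q$ contains an $r$-connected set of diameter at least $s/2$, called its *core*; and
- the restriction to $Q^+$ has only one $r$-component of diameter at least $s/2$.

Otherwise it is *$r$-bad*. The cores of adjacent $r$-good blocks lie in the same $r$-component. For an interval $I$, a block is *$I$-bad* if it is $r$-bad for some $r\in I$.

There are at most $C^m$ connected sets of $m$ blocks containing a given block. Each includes at least $m/9^d$ blocks with disjoint cubes $Q^+$. Hence there is $p=p(d)>0$ with the following property. If each block in some region is $I$-bad with probability at most $p$, then a given block belongs to a connected set of $m$ $I$-bad blocks of that region with probability at most $e^{-m}$.

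*Large radii.* Let $I=[a,2a]$ and $s=4a$. Cut $Q^+$ into cubes of side $a/(4d)$. If all of them are occupied, then $Q$ is $r$-good for all $r\in I$. So there is a constant $r_1>r_0$ such that, for $a\ge r_1$, each block with $Q^+\subset\{f_n\ge\lambda/2\}$ is $I$-bad with probability at most $p$. We use the values $a=2^jr_1\le\log n$, $j\ge0$.

*Bounded radii.* Fix $(z,r)\in K\times[r_0,r_1]$ and consider the homogeneous process of intensity $f(z)$. By (P2), choose $s>r$ so that a block is $r$-bad with probability at most $p/3$. Then choose an open interval $I\subset(0,s)$ containing $r$, so short that $Q^+$ contains two points at a distance in $I$ with probability at most $p/3$. Finally, choose $\sigma>0$ with $|f-f(z)|\le p/(3(5s)^d)$ on $B(z,2\sigma)$.

If $Q^+\subset n^{1/d}B(z,2\sigma)$, the actual and homogeneous processes can be coupled to agree on $Q^+$ except with probability at most $p/3$. Such a block is therefore $I$-bad with probability at most $p$. By compactness, finitely many sets $B(z,\sigma)\times I$ cover $K\times[r_0,r_1]$.

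We now have $O(\log\log n)$ grids, each with $O(n)$ relevant blocks. A union bound gives the following, except with probability $O(1/n)$. For every $x\in\tilde K$ and $r\in[r_0,\log n]$, there is a grid with $r\le s\le4\log n$ in which every connected component $\Gamma$ of $r$-bad blocks meeting $B(x,10L)$ has at most $3\log n$ blocks. Fix $x$, $r$, and this grid. Below, $\Gamma$ ranges over these components.

*Going around bad blocks.* Let $\hat\Gamma$ be $\Gamma$ together with the finite components of its complement. Its diameter is $O((\log n)^2)=o(L)$. Let $\partial\Gamma$ consist of the blocks outside $\hat\Gamma$ that are adjacent to it. They are adjacent to $\Gamma$, so they are good. They also form a connected set, by the unicoherence of $\mathbb R^d$; see [20]. Call a block *free* if it belongs to no $\hat\Gamma$.

Every connected set of blocks of diameter at least $L/10$ contains a free block. Indeed, if it meets some $\hat\Gamma$, take one that is maximal under inclusion. The set then contains a block $Q\in\partial\Gamma$. If $Q$ belonged to $\hat\Gamma'$, then $\Gamma\cup\{Q\}$ would lie in a finite component of the complement of $\Gamma'$. This would give $\hat\Gamma\subsetneq\hat\Gamma'$.

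Any two free blocks meeting $B(x,5L)$ are joined by a path of good blocks. To see this, start with a path along a segment between them. If it meets some $\Gamma$, the blocks just before its first visit and just after its last visit lie in $\partial\Gamma$. Replace the part between them by a path in $\partial\Gamma$, and repeat.

Thus the cores of all free blocks meeting $B(x,5L)$ lie in one $r$-component. There are free blocks within $L/2$ of $x$ and within $L/2$ of a point at distance $3L$ from $x$. Taking $r=r_0$ gives (a).

A set as in (b) contains a path in $B(x,4L)$ of diameter at least $L/2$, with steps at most $r\le s$. This path visits a free block $Q$ and is not contained in $Q^+$. It therefore has a subpath in $Q^+$ of diameter at least $s$, which lies in the same $r$-component as the core of $Q$. This proves (b). ∎

The key estimate says that the parts of $T$ hanging from the giant component cannot be both large and well isolated.

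**Lemma 12.** Let $K$ be compact and connected, $f\ge\lambda>0$ on $K$, $r_0>\rho(\lambda)$, and $\varepsilon>0$. Put $R=(1+\varepsilon)(\log n/(\lambda\omega))^{1/d}$. Whp there is an $r_0$-component $G$ such that:

(a) $|G|\ge cn$, and $G$ meets $B(x,L)$ for every $x\in\tilde K$;

(b) for every $r\ge r_0$, an $r$-component with a point near $\tilde K$ either contains $G$ or has diameter less than $L$;

(c) every subtree $U$ of $T$ that meets $\tilde K$ and avoids $G$ satisfies
$$\operatorname{gap}(U)\le R,\qquad |U|\le C\left(\frac R{\operatorname{gap}(U)}\right)^{C}\log n.$$

*Proof.* Apply Lemma 11 to a closed $\sigma$-neighbourhood $K'$ of $K$, with $\sigma$ so small that $r_0>\rho(\min_{K'}f)$. The sets from Lemma 11(a) for two points at distance at most $L$ lie in one $r_0$-component, by Lemma 11(b). As $K'$ is connected, they all lie in a single component $G$. Lemma 11(b) now gives (b).

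By Lemma 9(a), $\tilde K'$ contains an $r_0$-connected set of at least $cn$ points. Its diameter exceeds $L$ by (E1), so it lies in $G$. This proves (a). We prove (c) in two steps.

*Step 1: the diameter of $U$.* Every edge $yy'$ of $T$ with $y$ near $\tilde K$ has length at most $\log n$. Otherwise, apply (E2) at the point of that edge at distance $(\log n)/2$ from $y$. This gives a sample point at distance less than $\|y-y'\|$ from both ends.

The component $G$ spans a subtree of $T$. For $x\in X\setminus G$, follow the path in $T$ from $x$ to $G$, and call its first point in $G$ the *anchor* of $x$.

Suppose $x$ is within $n^{1/(3d)}$ of $\tilde K$. Let $x_1y_1$ be the longest edge of this path, directed towards $G$. It is longer than $r_0$. For $r$ slightly below its length, the $r$-component of $x$ contains $x_1$ but not $G$. Hence $\|x-x_1\|<L$ by (b). If $y_1\notin G$, repeat the construction from $y_1$, and so on.

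The first $L^{3d}+1$ repetitions stay near $\tilde K$, and they produce a sequence as in Lemma 10 with $\tau=L$. So the construction stops after at most $L^{3d}$ repetitions, and $x$ is within $\Lambda=2L^{3d+1}$ of its anchor.

All points of $U$ have the same anchor. Take $x\in U\cap\tilde K$. If a path in $U$ from $x$ left $B(x,2\Lambda)$, its first point outside would be within $2\Lambda+\log n$ of $x$. That point would then be within $\Lambda$ of the anchor, and so within $2\Lambda$ of $x$, a contradiction. Therefore $U\subset B(x,2\Lambda)$, and $|U|\le(\log n)^C$ by (E1).

Put $g=\operatorname{gap}(U)$, so that $g\le\log n$. If $g\le(\log n)^{1/(2d)}$, then (c) already follows. Assume that $g$ is larger.

*Step 2: empty space around $U$.* Tile space by cells of side $\ell=(\log n)^{1/(4d)}$. We claim that whp, for all $x\in\tilde K$, the empty cells in $B(x,3\Lambda)$ have total volume at most
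$$v=(1+\varepsilon)\lambda^{-1}\log n.$$
Indeed, let $j=\lceil v/\ell^d\rceil=O((\log n)^{3/4})$. There are at most $Cn(\log n)^{Cj}=n^{1+o(1)}$ sets of $j$ cells lying in such a ball. Each set is empty with probability at most $e^{-(\lambda-o(1))v}=n^{-1-\varepsilon+o(1)}$. This proves the claim.

At the points of $U$ with the largest and the smallest first coordinate, place outward-facing open half-balls of radius $g$. They are disjoint and contain no sample point. Since $\ell=o(g)$, we obtain $(1-o(1))\omega g^d\le v$. As $d\ge2$, this gives $g\le R$.

Next, fix a coordinate and cut space into slabs of width $g$ in that coordinate. In each slab meeting $U$, take the point of $U$ maximising another fixed coordinate. It is a corner of an open cube of side $g/(2d)$ that lies in the slab and contains no sample point. These cubes are disjoint, so at most $Cv/g^d\le C(R/g)^d$ slabs meet $U$.

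Applying this to every coordinate covers $U$ by $C(R/g)^{d^2}$ cubes of side $g\le R$. By (E1), each contains at most $C\log n$ points. ∎

### 5.2. Proof of Theorem 7: sufficiency

Assume (S) and (G). Iterating (S) shows that, for each $\delta>0$ and all sufficiently large $t$,
$$\varphi(yt)\le(2y)^\delta\varphi(t)\quad\text{for all }y\ge1.\tag{5}$$
In particular, $\varphi(ct)/\varphi(t)\to1$ for every $c>0$.

Let $K,\lambda,r_0,G$ be as in Lemma 12, with $\varepsilon$ so small that $(1+\varepsilon)^3\rho(\lambda)<r_0$. Put $h=r_0\varphi(n)$. We claim that whp
$$G\text{ and }\tilde K\cap X\text{ lie in one cluster of }\mathcal C(h).\tag{6}$$

By Lemma 3(b), $G$ lies in one cluster. Suppose another cluster $U$ meets $\tilde K$, and let $g=\operatorname{gap}(U)$. By Lemma 3(a), Lemma 12(c) applies to $U$. Together with (5) for a sufficiently small $\delta$, it gives
$$\varphi(|U|)\le(2C)^\delta(R/g)^{C\delta}\varphi(\log n)\le(1+\varepsilon)(R/g)\,\varphi(\log n).$$
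Condition (G) now yields, for large $n$,
$$\varphi(|U|)\,g\le(1+\varepsilon)^2\varphi(\log n)\left(\frac{\log n}{\lambda\omega}\right)^{1/d}\le(1+\varepsilon)^3\rho(\lambda)\varphi(n)<h.$$
This contradicts Lemma 3(b) and proves (6).

Now let $A,A'$ be distinct components of $\{f\ge\lambda\}$, with separating level $\lambda'$. Choose
$$\rho(\lambda)<r_0<r_1<\rho(\lambda').$$
Apply (6) with $K=A$ and $K=A'$, obtaining $G$ and $G'$. By Lemmas 9(b) and 12(a), the $r_1$-component containing $G$ lies in the component of $\{f_n\ge\lambda'\}$ containing $\tilde A$. The same holds for $G'$ and $\tilde A'$.

These two $r_1$-components are therefore distinct, and each has at least $cn$ points. By (5), $h\le r_1\varphi(cn)$ for large $n$. Lemma 3(c) puts $G$ and $G'$ in different clusters of $\mathcal C(h)$. By (6), these clusters contain $[A]$ and $[A']$, respectively. ∎

### 5.3. Proof of Theorem 7: necessity

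One family of densities handles both conditions. Let $A=[0,1]^d$. Fix a continuous function $\psi\ge0$ supported in two small disjoint closed balls inside $A$, and equal to 1 on cubes $Q_1,Q_2$, one in each ball. For $\varepsilon\in(0,1/8)$ and $\eta\in(0,1)$, let $A'$ be a closed ball of radius $\varepsilon\eta$ at distance $\varepsilon\eta$ from $A$. Set
$$f(x)=\lambda\Bigl(\psi(x)+\max\{0,\,1-\operatorname{dist}(x,A\cup A')/\eta\}\Bigr),$$
where $\lambda$ is the normalising constant. Then:

- $A$ and $A'$ are the components of $\{f\ge\lambda\}$, and a segment on which $f\ge(1-\varepsilon)\lambda$ joins them;
- $f=2\lambda$ on $Q_1$ and $Q_2$, which lie in distinct components of $\{f\ge(1+\varepsilon)\lambda\}$;
- $\lambda$ is bounded away from zero uniformly in $\eta$, and the mass outside $A$ tends to zero with $\eta$.

Put $r_-=\rho((1+2\varepsilon)\lambda)$ and $r_+=\rho((1-2\varepsilon)\lambda)$. By Lemma 12(a), whp some $r_+$-component $G$ with at least $cn$ points meets both $\tilde A$ and $\tilde A'$.

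It suffices to find, whp along a subsequence, a height $h$ such that
$$\text{some }U\in\mathcal C(h)\text{ meets }\tilde A\text{ and }\tilde A'\text{ but does not contain }\tilde A\cap X.\tag{7}$$
Indeed, clusters are nested or disjoint, so (7) forces $[A]\supset U$ and hence $[A]\cap[A']\neq\emptyset$.

*Suppose (S) fails.* There are $\delta>0$ and $t_j\to\infty$ with $\varphi(2t_j)\ge(1+\delta)\varphi(t_j)$. Choose $\varepsilon$ so that $r_+/r_-\le1+\delta$. By Lemma 9, whp $\tilde Q_1$ and $\tilde Q_2$ meet distinct $r_-$-components with at least $c_0n$ points each. Here $c_0>0$ can be taken independent of $\eta$, because $\lambda r_-^d$ does not depend on $\eta$.

Fix $\eta$ so that the mass outside $A$ is less than $c_0/4$. Take $n=\lceil2t_j/c_0\rceil$ and $h=r_+\varphi(t_j)$. Whp at most $t_j$ sample points lie outside $\tilde A$.

Let $U\in\mathcal C(h)$ contain a point of $G\cap\tilde A'$. If $U$ avoided $\tilde A$, we would have $|U|\le t_j$. We would also have $\operatorname{gap}(U)\le r_+$, since $U$ would contain only part of $G$. This contradicts Lemma 3(b), so $U$ meets $\tilde A$. On the other hand, $h\le r_-\varphi(2t_j)$, so by Lemma 3(c) no cluster of $\mathcal C(h)$ contains $\tilde A\cap X$. This proves (7).

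*Suppose (S) holds and (G) fails.* For some $\delta>0$ and infinitely many $n$,
$$\omega\lambda_c\,\varphi(n)^d\le(1-\delta)\varphi(\log n)^d\log n.$$
Choose $\varepsilon$ with $(1-\varepsilon)(1-2\varepsilon)>1-\delta$, and any $\eta$. Put
$$h=r_+\varphi(n),\qquad g=\left(\frac{(1-\varepsilon)\log n}{\lambda\omega}\right)^{1/d}.$$
By Lemma 3(b), $G$ lies in a cluster $U\in\mathcal C(h)$, which thus meets $\tilde A$ and $\tilde A'$.

Fix $a\in(0,1/2)$ with $(1+a)^d(1-\varepsilon)<1-\varepsilon/2$. The part of $\tilde A$ where $f_n=\lambda$ contains at least $cn/\log n$ disjoint balls $B(z,(1+a)g)$. Call such a ball *successful* if it contains at least $\frac14a^d\log n$ points, all of them in $B(z,ag)$.

For the Poisson process, the balls are successful independently, each with probability at least $\frac12n^{-1+\varepsilon/2}$. The probability that none succeeds is at most $\exp(-n^{\varepsilon/3})$ for large $n$. So whp $X$ has a successful ball.

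The points of that ball form a $g$-component $H\subset\tilde A$ with at least $c\log n$ points. It differs from the $g$-component containing $G$, which meets $\tilde A'$. Along our subsequence, (5) gives, for large $n$,
$$h^d\le\frac{1-\delta}{(1-\varepsilon)(1-2\varepsilon)}\,g^d\varphi(\log n)^d\le g^d\varphi(c\log n)^d.$$
By Lemma 3(c), $U$ avoids $H$. This proves (7) and completes the proof of Theorem 7. ∎

The heights in the dendrogram also estimate the density levels at which clusters join.

**Corollary 13.** Assume (S) and (G). Let $A,A'$ be distinct components of $\{f\ge\lambda\}$, both of positive volume. Let $\lambda_*$ be the supremum of the levels $\mu$ at which they lie in one component of $\{f\ge\mu\}$, and suppose $\lambda_*>0$. If $H_n$ is the height of $[A\cup A']$ in the original coordinates, then
$$\frac{\lambda_c\,\varphi(n)^d}{nH_n^d}\to\lambda_*\quad\text{in probability}.$$

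*Proof.* Every $\lambda'\in(\lambda_*,\lambda)$ is a separating level. Section 5.2 therefore gives $n^{1/d}H_n>r_0\varphi(n)$ whp for each $r_0\in(\rho(\lambda),\rho(\lambda_*))$. If $r_0>\rho(\lambda_*)$, choose $\mu<\lambda_*$ with $r_0>\rho(\mu)$. Applying (6) to the component of $\{f\ge\mu\}$ containing $A\cup A'$ gives $n^{1/d}H_n\le r_0\varphi(n)$ whp. ∎

## 6. A Consistent Lance–Williams Linkage

The update for $D_\varphi$ rescales its two arguments differently before taking their minimum, so it is not of the form (2). Nevertheless, (2) itself admits a consistent linkage if the coefficients may depend on the sample size. Put
$$k=\bigl\lceil\exp\bigl((\log n)^{1/3}\bigr)\bigr\rceil,\qquad b=\exp\bigl((\log n)^{2/3}\bigr).$$
For every fixed $C$ we have $(\log n)^C=o(k)$ and $k^C=o(b)$, while $b=n^{o(1)}$. Call a cluster *large* if it has at least $k$ points, and *small* otherwise.

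**Theorem 14.** The Lance–Williams linkage with the following coefficients satisfies Milligan's conditions and is consistent in $\mathbb R^d$ for every $d\ge2$.

| Case | $\alpha_u$ | $\alpha_v$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|
| $Z,U$ large; $V$ small | $1$ | $0$ | $0$ | $0$ |
| $Z,V$ large; $U$ small | $0$ | $1$ | $0$ | $0$ |
| $Z$ and $U\cup V$ large; $U,V$ small | $1/2$ | $1/2$ | $b$ | $-1/2$ |
| otherwise | $1/2$ | $1/2$ | $0$ | $-1/2$ |

*Proof.* Milligan's conditions and (1) are immediate from the table.

*Structure of the hierarchy.* By induction, $D(U,V)=D_{\rm MIN}(U,V)$ whenever $U$ or $V$ is small. A small cluster $U$ is thus merged at height $\operatorname{gap}(U)$, and it is $\operatorname{gap}(U)$-connected.

A *nucleus* is a large cluster $N$ formed from two small ones. Write $t(N)$ for its height. As distances are distinct, $N$ is a $t(N)$-component, and $k\le|N|<2k$. Induction over the merges gives two bounds for coexisting large clusters $U,V$.

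- **(N1)** For all nuclei $N\subseteq U$ and $N'\subseteq V$, we have $D(U,V)\le b\max\{t(N),t(N')\}+D_{\rm MIN}(N,N')$.
- **(N2)** After possibly exchanging $U$ and $V$, some nucleus $N\subseteq U$ satisfies $D(U,V)\ge b\,t(N)+D_{\rm MIN}(N,V)$.

Indeed, a new nucleus $N$ receives the value $b\,t(N)+D_{\rm MIN}(N,Z)$ towards each large $Z$. Absorbing a small cluster changes neither the nuclei nor the values between large clusters. Merging two large clusters takes minima of these values.

*Every point has a nucleus close to it.* For $x\in X$, let $S_1$ be the largest small cluster containing $x$. If its next merge forms a nucleus, call that nucleus $N(x)$. Otherwise $S_1$ is absorbed by a large cluster through a closest pair $(x_1,y_1)$, with $x_1\in S_1$. In that case, repeat the construction from $y_1$.

This gives disjoint small clusters $S_1,S_2,\dots$ with strictly decreasing gaps. It ends at a nucleus $N(x)$ inside the smallest large cluster containing $x$. If the latter has height at most $\tau$, then all the gaps are at most $\tau$ and all the $S_i$ have diameter at most $k\tau$. For any fixed sequence $\tau=\tau_n\ge\log n$, Lemma 10 applied with $k\tau$ shows that whp
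$$N(x)\subset B\bigl(x,(k\tau)^{4d}\bigr)\quad\text{whenever }x\text{ lies in a large cluster of }\mathcal C(\tau).\tag{8}$$

Let $A,A'$ be distinct components of $\{f\ge\lambda\}$, with separating level $\lambda'$. Choose $\rho(\lambda)<r_0<r_1<\rho(\lambda')$ and put $h=br_1$. We use (8) for $\tau=\log n$ and for $\tau=h$. In both cases the radius is $n^{o(1)}$.

*The set $\tilde A\cap X$ lies in one cluster of $\mathcal C(h)$.* Take $G$ from Lemma 12 for $K=A$, and let $x\in X$ be within $\log n$ of $\tilde A$. By (E2), the $(\log n)$-component of $x$ has diameter at least $L$, so it contains $G$. A small cluster containing $x$ therefore has gap at most $\log n$. Thus $x$ lies in a large cluster of $\mathcal C(\log n)$, and $N(x)$ is near $\tilde A$.

We have $t(N(x))<r_0$. Otherwise, by Lemma 12 and (E1), $N(x)$ would have either at least $cn$ or at most $CL^d$ points, contrary to $k\le|N(x)|<2k$.

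Let $x,x'$ be two such points with $\|x-x'\|\le\log n$. If their clusters in $\mathcal C(h)$ differed, then (N1) and (8) would bound the linkage between them by
$$br_0+3(k\log n)^{4d}<h,$$
which is impossible. By (E2) and the connectedness of $A$, any two points of $\tilde A\cap X$ are joined by a chain of such pairs. This proves the claim. The same argument applies to $A'$.

*These two clusters differ.* We show that if a cluster of height at most $h$ contains several nuclei, then they all lie in one component of $\{f_n\ge\lambda'\}$.

Nuclei come together only when two large clusters merge. By (N2), one of these contains a nucleus $N$ with $t(N)\le r_1$ that is within distance $h$ of a point $x$ of the other. By (8), the nucleus $N(x)$ of that other cluster is near $N$. Since $N$ is $r_1$-connected and has at least $k$ points, Lemma 9(b) places $N$ and $N(x)$ in one component of $\{f_n\ge\lambda'\}$. The assertion follows by induction.

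Finally, let $x\in\tilde A\cap X$ and $x'\in\tilde A'\cap X$. By (8), the nuclei $N(x)$ and $N(x')$ lie in the distinct components of $\{f_n\ge\lambda'\}$ containing $\tilde A$ and $\tilde A'$. So $x$ and $x'$ are in different clusters of $\mathcal C(h)$, and $[A]\cap[A']=\emptyset$. ∎

## 7. Conclusion and Future Work

Constant-time updates, inversion-free dendrograms, and Hartigan consistency are compatible in every dimension $d\ge2$. The logarithmic size correction achieves all three with one rule that depends on neither the sample size nor the dimension. Theorem 7 describes exactly how strong a correction may be, and Theorem 14 attains consistency within the classical Lance–Williams formula.

Our results are asymptotic, and the coefficients in Theorem 14 were chosen for the proof. Finite-sample rates and an experimental comparison with Genie are natural next steps.

We do not know whether a Lance–Williams linkage with coefficients independent of $n$ can be consistent. The same question is open for OWA linkages outside the scope of Theorem 5, including the smoothed minima of [5], with or without a size correction.

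## References

[1] M. Gagolewski, A. Cena, S. James, G. Beliakov, Hierarchical clustering with OWA-based linkages, the Lance–Williams formula, and dendrogram inversions, *Fuzzy Sets and Systems* 473 (2023) 108740.

[2] G. N. Lance, W. T. Williams, A general theory of classificatory sorting strategies: 1. Hierarchical systems, *The Computer Journal* 9 (1967) 373–380.

[3] G. W. Milligan, Ultrametric hierarchical clustering algorithms, *Psychometrika* 44 (1979) 343–346.

[4] R. R. Yager, Intelligent control of the hierarchical agglomerative clustering process, *IEEE Transactions on Systems, Man, and Cybernetics B* 30 (2000) 835–845.

[5] A. Cena, M. Gagolewski, Genie+OWA: Robustifying hierarchical clustering with OWA-based linkages, *Information Sciences* 520 (2020) 324–336.

[6] M. Gagolewski, M. Bartoszuk, A. Cena, Genie: A new, fast, and outlier-resistant hierarchical clustering algorithm, *Information Sciences* 363 (2016) 8–23.

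[7] J. A. Hartigan, Consistency of single linkage for high-density clusters, *Journal of the American Statistical Association* 76 (1981) 388–394.

[8] M. D. Penrose, Single linkage clustering and continuum percolation, *Journal of Multivariate Analysis* 53 (1995) 94–109.

[9] K. Chaudhuri, S. Dasgupta, S. Kpotufe, U. von Luxburg, Consistent procedures for cluster tree estimation and pruning, *IEEE Transactions on Information Theory* 60 (2014) 7900–7912.

[10] J. Eldridge, M. Belkin, Y. Wang, Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering, *COLT* 2015, arXiv:1506.06422.

[11] A. Rolle, L. Scoccola, Stable and consistent density-based clustering via multiparameter persistence, arXiv:2005.09048.

[12] J. A. Hartigan, S. Mohanty, The RUNT test for multimodality, *Journal of Classification* 9 (1992) 63–70.

[13] W. Stuetzle, Estimating the cluster tree of a density by analyzing the minimal spanning tree of a sample, *Journal of Classification* 20 (2003) 25–47.

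[14] P. F. Felzenszwalb, D. P. Huttenlocher, Efficient graph-based image segmentation, *International Journal of Computer Vision* 59 (2004) 167–181.

[15] G. J. Székely, M. L. Rizzo, Hierarchical clustering via joint between-within distances: Extending Ward's minimum variance method, *Journal of Classification* 22 (2005) 151–183.

[16] M. D. Penrose, *Random Geometric Graphs*, Oxford University Press, 2003.

[17] M. D. Penrose, A. Pisztora, Large deviations for discrete and continuous percolation, *Advances in Applied Probability* 28 (1996) 29–52.

[18] O. Häggström, R. Meester, Nearest neighbor and hard sphere models in continuum percolation, *Random Structures & Algorithms* 9 (1996) 295–315.

[19] K. S. Alexander, Simultaneous uniqueness of infinite clusters in stationary random labeled graphs, *Communications in Mathematical Physics* 168 (1995) 39–55.

[20] Á. Timár, Boundary-connectivity via graph theory, *Proceedings of the American Mathematical Society* 141 (2013) 475–480.
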